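# Limits on the spectral gap of node2vec random walks on clustered networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The node2vec random walk can relax faster than the simple random walk by avoiding backtracking and triangles. We study how far this acceleration can go on large, unweighted, undirected networks when the parameters of the walk are positive. Let $\lambda_2$ be the second largest eigenvalue in modulus of the transition probability matrix among directed edges. We first show that $|\lambda_2|\ge 1/\sqrt{d-1}-o(1)$ for any fixed parameters and any fixed bound $d\ge3$ on the degree. We then ask whether networks rich in triangles can approach this limit. We consider vertex-transitive networks, and more generally networks with a local version of this symmetry, whose degree $d$ diverges, whose clustering coefficient tends to $c$, and whose size is sufficiently large given the degree and the parameters. We prove that $|\lambda_2|=d^{-1/2+o(1)}$ is attainable if and only if $c\in\{0,1/2,1/3,1/4,\ldots\}$. Any other value of $c$ costs a positive power of $d$. At the permitted values, the optimum over the locally symmetric class is $(1+o(1))/\sqrt{(1-c)d}$.

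## 1. Introduction

The node2vec algorithm samples a network with a second-order random walk, in which returning to the previous node and moving to a neighbor of that node have adjustable weights [1]. Meng and Masuda computed the spectral gap of this walk on empirical networks and on ring-like vertex-transitive networks. They found that making both weights small generally accelerates diffusion, and they left the case of vertex-transitive small-world networks open [2]. Later work determined the stationary probability on household models [3], and established ergodicity in general and the stationary probability and a recurrence criterion on regular networks [4]. These studies do not determine how large the spectral gap can be.

Answers are known for related walks. The Alon–Boppana theorem limits the spectral gap of the simple random walk on regular networks [5]. The non-backtracking walk on a $d$-regular network has mixing rate at least $1/\sqrt{d-1}$, with equality on non-bipartite Ramanujan graphs [6]. Triangles are a severe obstacle for the simple random walk: if every edge lies in $t$ triangles, its second eigenvalue is at least $(t+2\sqrt{d-t-1})/d-o(1)$ [7]. Cioabă and Xu calculated the mixing rate of a walk that escapes this obstacle on networks composed of equally sized cliques, by avoiding the clique that it has just used [8].

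In the present study, we optimize over both the network and the parameters. We first prove an Alon–Boppana theorem for node2vec random walks with fixed positive parameters, allowing irregular degrees and arbitrary triangles. Our main result concerns large networks of high degree in which all nodes look alike. On such networks, the best order of $|\lambda_2|$ is not a monotone function of the clustering coefficient. For example, $d^{-1/2+o(1)}$ is attainable when the clustering coefficient tends to $1/3$ or $1/2$, but not when it tends to $0.4$ or to any value above $1/2$. For each permitted value, we give vertex-transitive networks attaining this order.

## 2. Model

Let $G$ be a finite, connected, undirected, unweighted network with $N$ nodes and no self-loops or multiple edges. A walker that has moved from $u$ to $v$ next moves to a neighbor $x$ of $v$ with probability proportional to

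$$
W(u,x)=\begin{cases}\alpha&\text{if }x=u,\\ \beta&\text{if }x\text{ is adjacent to }u,\\ 1&\text{otherwise.}\end{cases}
$$

We assume $\alpha,\beta>0$ throughout, as in the original algorithm. Let $d_v$ be the degree of $v$, and let $t(u,v)$ be the number of triangles containing the edge $(u,v)$. The walk is a Markov chain on directed edges, whose nonzero transition probabilities are

$$
\overline T_{(u,v),(v,x)}=\frac{W(u,x)}{Z(u,v)},\qquad Z(u,v)=\alpha+\beta t(u,v)+d_v-1-t(u,v).
$$

Because $\alpha>0$, the chain is irreducible and its eigenvalue $1$ is simple. We denote by $|\lambda_2|$ the largest modulus of the other eigenvalues. The spectral gap is $1-|\lambda_2|$, as in Ref. [2].

The *link* $\Lambda_v$ is the subgraph induced by the neighbors of $v$. We call $G$ *homogeneous* if its directed edges can be colored such that:

1. The color $\kappa$ of $(u,v)$ determines the color $\kappa^*$ of $(v,u)$.
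2. Every color occurs on an edge leaving every node.
3. If $(v,x)$ and $(v',x')$ have the same color, there is an isomorphism $\pi:\Lambda_v\to\Lambda_{v'}$ with $\pi(x)=x'$ such that $(v,y)$ and $(v',\pi(y))$ have the same color for all $y$.

Every vertex-transitive network is homogeneous, the colors being the orbits of directed edges. In a homogeneous network, all links are isomorphic. Therefore, all nodes have the same degree $d$ and the same clustering coefficient $C$, defined as the edge density of the link.

## 3. Results

### 3.1. Networks with bounded degree

For $d\ge3$, let $D=d-1$ and

$$
\rho_d(\alpha)=\frac{\sqrt D+\sqrt{\alpha(D-1+\alpha)}}{D+\alpha}.
$$

Note that $\rho_d(\alpha)>1/\sqrt D$ and that $\rho_d(\alpha)\to1/\sqrt D$ as $\alpha\to0$.

**Theorem 1.** *Fix $d\ge3$ and $\alpha,\beta>0$. On networks with maximum degree at most $d$ and $N\to\infty$,*

$$
|\lambda_2|\ge \frac1{\sqrt{d-1}}-o(1).
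$$

*If $\beta\le1$, then $|\lambda_2|\ge\rho_d(\alpha)-o(1)$.*

*Proof.* Set $\rho=\rho_d(\alpha)$ if $\beta\le1$ and $\rho=1/\sqrt D$ otherwise, and fix $0<r<\rho$. In the Appendix, we find a radius $L=L(d,\alpha,\beta,r)$ with the following property. For every node $o$, the principal submatrix of $\overline T$ on the directed edges within distance $L$ of $o$ has spectral radius larger than $r$.

The spectral radius of a nonnegative matrix $A$ equals $\limsup_n(\operatorname{tr}A^n)^{1/n}$. Therefore, for some $n$, the $n$th power of the submatrix has a diagonal element at least $r^n$. The same then holds for all multiples of $n$. Only finitely many submatrices occur up to relabeling, so one $n$ serves for all of them.

Each directed edge lies in at most $d^{L+1}$ of the balls. Hence, for every $j\ge1$,

$$
1+dN|\lambda_2|^{jn}\ge\operatorname{tr}\overline T^{jn}\ge Nd^{-L-1}r^{jn}.
$$

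Let $N\to\infty$, then $j\to\infty$, and finally $r\to\rho$. ∎

The second bound is sharp for each $\alpha$, so the first is sharp as $\alpha\to0$. Indeed, on a triangle-free $d$-regular network, Bartholdi's formula [9] states that the eigenvalues of $(D+\alpha)\overline T$ are $\pm(1-\alpha)$ and the roots of

$$
\mu^2-\sigma\mu+(1-\alpha)(D+\alpha)=0, \tag{1}
$$

where $\sigma$ ranges over the eigenvalues of the adjacency matrix. A random $d$-regular network is triangle-free with probability bounded away from zero [10]. With probability tending to one, all its nontrivial eigenvalues satisfy $|\sigma|\le2\sqrt D+o(1)$ [11]. Equation (1) then gives $|\lambda_2|\le\rho_d(\alpha)+o(1)$.

### 3.2. Homogeneous networks with triangles

Define

$$
\theta=\frac{\min(\alpha,\beta,1)}{d\max(\alpha,\beta,1)}.
$$

We call a sequence of homogeneous networks, each with its own $\alpha$ and $\beta$, *admissible* if

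$$
d\to\infty\qquad\text{and}\qquad\frac{\log N}{\log d\,\log(1/\theta)}\to\infty. \tag{2}
$$

If $\alpha$ and $\beta$ lie between fixed powers of $d$, the second condition reads $\log N\gg(\log d)^2$. Some condition on the size is necessary because the simple random walk on the complete graph has $|\lambda_2|=1/d$. Let

$$
\mathcal C=\{0\}\cup\{1/m: m=2,3,\ldots\}.
$$

**Theorem 2.** *Consider an admissible sequence with $C\to c\in[0,1]$.*

*(a) If $c\notin\mathcal C$, there is $\delta>0$, depending only on $c$, such that eventually $|\lambda_2|\ge d^{-1/2+\delta}$.*

*(b) If $c\in\mathcal C$, then $|\lambda_2|\ge(1-o(1))/\sqrt{(1-c)d}$.*

The proof combines two constraints. First, a small $|\lambda_2|$ requires that different trajectories rarely merge, which forces the link to be close to a disjoint union of cliques. Second, a walker that avoids the clique it has just used retains a memory of the size of that clique, unless the cliques have nearly equal sizes. A link composed of $m$ large equal cliques has density close to $1/m$.

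#### 3.2.1. Entropy of the walk

On a $d$-regular network, $Z(u,v)=Z(v,u)$. Because $W$ is symmetric, the distribution $q(e)\propto Z(e)$ is stationary, as shown in Ref. [4]. Let $v_0,v_1,\ldots$ be the stationary walk. The probability of $(v_0,v_1,v_2)$ is proportional to $W(v_0,v_2)$. With $H$ denoting the Shannon entropy, let

$$
h=\min\left\{H(v_2\mid v_0,v_1),\ \tfrac12H(v_2\mid v_0)\right\}\le\log d.
$$

The following lemma is an analogue of Avez's inequality between entropy and spectral radius for random walks on groups [12].

**Lemma 1.** *For $d$-regular networks satisfying Eq. (2), $|\lambda_2|\ge(1-o(1))e^{-h/2}$.*

*Proof.* Denote the reverse of a directed edge $e$ by $\bar e$. Reversing trajectories gives

$$
\overline T^n_{\bar f,\bar e}=\frac{Z(e)}{Z(f)}\overline T^n_{e,f}\ge\theta\,\overline T^n_{e,f}.
$$

Consider the closed trajectories that go from $e$ to $f$ in $n$ steps, backtrack, go from $\bar f$ to $\bar e$ in $n$ steps, and backtrack again. Each backtracking step has probability at least $\theta$, and $\theta dNq(e)\le1$. Writing $e_j=(v_j,v_{j+1})$, we obtain

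$$
\operatorname{tr}\overline T^{2n+2}\ge\theta^4dN\sum_{e,f}q(e)\left(\overline T^n_{e,f}\right)^2\ge\theta^4dN\exp[-H(e_n\mid e_0)],
$$

where the last step is Jensen's inequality.

For even $n$, the chain rule and stationarity bound $H(e_n\mid e_0)$ both by $nH(v_2\mid v_0,v_1)$ and by $(n/2)H(v_2\mid v_0)+\log d$. Thus $H(e_n\mid e_0)\le nh+\log d$. Because the trace is at most $1+dN|\lambda_2|^{2n+2}$ and $\theta\le1/d$,

$$
|\lambda_2|^{2n+2}\ge\theta^5e^{-nh}-1/N.
$$

Let $n$ be the largest even integer with $d^n\le\sqrt N$. By Eq. (2), the right-hand side is eventually at least $\theta^5e^{-nh}/2$, and $\theta^{1/n}\to1$. Taking the $(2n+2)$th root completes the proof. ∎

#### 3.2.2. Structure of fast networks

Fix one link $\Lambda=\Lambda_v$. For $x\in\Lambda$, we write $Z(x)=Z(v,x)$ and $t(x)=t(v,x)$, so that $t(x)$ is the degree of $x$ in $\Lambda$. We denote the average over $x\in\Lambda$ by $\langle\cdot\rangle$.

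**Lemma 2.** *Suppose that an admissible sequence satisfies $C\to c>0$ and $|\lambda_2|\le d^{-1/2+o(1)}$. Then $c=1/m$ for an integer $m\ge2$. Moreover, $\alpha=o(d)$, $\beta\to0$, and $\langle|t/d-c|\rangle\to0$.*

*Proof.* **Step 1: trajectories rarely merge.** Fix $0<\eta<1$. Let $B(u)$ consist of $u$, its neighbors, and the nodes that share at least $\eta d$ neighbors with $u$. There are $d^2$ two-step walks from $u$, so $|B(u)|\le3d/\eta$. If $p_\eta$ is the probability that $v_2\in B(v_0)$, then

$$
H(v_2\mid v_0)\le\log2+p_\eta\log(3d/\eta)+(1-p_\eta)\log d^2\le(2-p_\eta)\log d+\log(6/\eta).
$$

Lemma 1 and the assumption on $\lambda_2$ imply $p_\eta\to0$.

Let $F=(1-C)d(d-1)$ be the number of ordered pairs of distinct nonadjacent nodes of $\Lambda$. Let $F_\eta$ count those pairs with at least $\eta d$ common neighbors in $\Lambda$. Given $v_1=v$, the distribution of $(v_0,v_2)$ is proportional to $W$. Because all links are isomorphic, $p_\eta\to0$ yields

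$$
\alpha d+\beta Cd(d-1)+F_\eta=o(F)\qquad\text{for every fixed }\eta. \tag{3}
$$

In particular, $\alpha=o(d)$ and $\beta\to0$.

**Step 2: a trace inequality on the link.** Give $x\in\Lambda$ the color of $(v,x)$, and let $n_\kappa$ be the number of nodes of $\Lambda$ with color $\kappa$. The network has $Nn_\kappa$ directed edges of color $\kappa$, so reversing edges shows that $n_\kappa=n_{\kappa^*}$.

Define the $d\times d$ matrix $R$ by $R_{xy}=1/n_\kappa$ if $x$ and $y$ have colors $\kappa$ and $\kappa^*$, and $R_{xy}=0$ otherwise. This matrix is symmetric and doubly stochastic. Edges of colors $\kappa$ and $\kappa^*$ lie in equally many triangles. Therefore, $R$ fixes every vector that is a function of $t(x)$, and it commutes with $Z=\operatorname{diag}(Z(x))$.

Regard $W$ as a $d\times d$ matrix on $\Lambda$. By homogeneity, $\overline T$ preserves the space of functions of the color and acts on it as $RZ^{-1}W$. This space contains the range of $R$. Hence the nonzero eigenvalues of $RZ^{-1}W$, with their multiplicities, are among those of $\overline T$. The matrix $RZ^{-1}W$ is similar to $RS$, where $S=Z^{-1/2}WZ^{-1/2}$. Therefore,

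$$
\operatorname{tr}(RS)^4\le1+d|\lambda_2|^4=1+o(1).
$$

Let $\|\cdot\|_{\rm F}$ be the Frobenius norm. Suppose that $S_0$ has nonnegative elements and that the elementwise minimum $S_1=\min(S,S_0)$ satisfies

$$
\|S_0\|_{\rm F}=O(1),\qquad\|S_0-S_1\|_{\rm F}\to0. \tag{4}
$$

Nonnegativity gives $\operatorname{tr}(RS_1)^4\le\operatorname{tr}(RS)^4$. Replacing $S_1$ by $S_0$ changes the trace by at most $4\|S_0-S_1\|_{\rm F}\|S_0\|_{\rm F}^3$. Thus Eq. (4) implies

$$
\operatorname{tr}(RS_0)^4\le1+o(1). \tag{5}
$$

**Step 3: $c=1$ is impossible.** Assume $c=1$, so that $F=o(d^2)$. Let $\eta\to0$ so slowly that $F_\eta=o(F)$, $F=o(\eta^2d^2)$, and $\eta d\to\infty$. Define

$$
U=\{x:t(x)\le2\eta d\},\qquad V=\{y:t(y)\ge(1-\eta)d\}.
$$

At most $F/(\eta d-1)$ nodes lie outside $V$. Hence $|V|=(1-o(1))d$, and only $o(F)$ pairs have both nodes outside $V$. If $y\in V$ and $x$ have fewer than $\eta d$ common neighbors in $\Lambda$, then $x\in U$. Therefore, all but $o(F)$ of the nonadjacent pairs lie in $U\times V$ or $V\times U$. Conversely, each $x\in U$ is adjacent to only $o(|V|)$ nodes. Together with Eq. (3), this gives

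$$
\sum_xZ(x)=(1+o(1))F=(2+o(1))|U||V|.
$$

For $x\in U$, we have $Z(x)=(1+o(1))|V|$. Thus the average of $Z$ over $V$ is at most $(1+o(1))|U|$. On the other hand, all but $o(|V|)$ nodes $y\in V$ have $(1-o(1))|U|$ non-neighbors in $U$, each contributing $1$ to $Z(y)$. It follows that $Z(y)=(1+o(1))|U|$ for all but $o(|V|)$ nodes of $V$.

Let $S_0$ equal $(|U||V|)^{-1/2}$ on $U\times V$ and $V\times U$, and zero elsewhere. We have shown that $S_{xy}=(1+o(1))(S_0)_{xy}$ on all but a vanishing fraction of its support, so Eq. (4) holds. The sets $U$ and $V$ are defined by $t$, so $RS_0=S_0$. The nonzero eigenvalues of $S_0$ are $1$ and $-1$. Hence $\operatorname{tr}(RS_0)^4=2$, contradicting Eq. (5).

**Step 4: the link is close to a union of cliques.** We now have $0<c<1$. The number of induced three-node paths in $\Lambda$ is at most $\eta d^3+dF_\eta$ for every $\eta$, and is therefore $o(d^3)$. The induced removal lemma [13] states that such a graph can be made free of induced three-node paths by adding and deleting $o(d^2)$ edges. The resulting graph is a disjoint union of cliques, possibly including single nodes.

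Let $\xi(x)d$ be the size of the clique containing $x$. Then

$$
\langle|t/d-\xi|\rangle\to0,\qquad\langle\xi\rangle\to c. \tag{6}
$$

Because $(\max\xi)^2\le\langle\xi\rangle$, eventually $\xi\le c_1$ for a constant $c_1<1$. Define

$$
(S_0)_{xy}=\frac1{d\sqrt{(1-\xi(x))(1-\xi(y))}}
$$

if $x$ and $y$ are in different cliques, and $(S_0)_{xy}=0$ otherwise. These elements are $O(1/d)$. Equations (3) and (6) give $\langle|Z/d-(1-\xi)|\rangle\to0$. Moreover, $W(x,y)=1$ for all but $o(d^2)$ pairs in different cliques. Therefore, Eqs. (4) and (5) hold.

**Step 5: the cliques have nearly equal sizes.** We use the inner product $(f,g)=\langle fg\rangle$. The positive vector $\sqrt{1-\xi}$ is an eigenvector of $S_0$ with eigenvalue $1$, so $\|S_0\|=1$. For any vector $g=\sqrt{1-\xi}\,f$,

$$
(g,S_0g)=\langle f\rangle^2-\sum_{\text{cliques }K}\Big(\frac1d\sum_{x\in K}f(x)\Big)^2.
$$

This form is nonpositive on a hyperplane, so $S_0$ has only one positive eigenvalue. Consequently,

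$$
S_0=\Pi-Y,
$$

where $\Pi$ is the orthogonal projection onto $\sqrt{1-\xi}$, the matrix $Y$ is positive semidefinite, $\Pi Y=0$, and $\|Y\|\le1$.

Call a vector *tame* if it is a function of $\xi$ that is bounded and Lipschitz on $[0,c_1]$, uniformly along the sequence. By Eq. (6), a tame vector $g$ is within $o(1)$ in norm of a function of $t$. Therefore, $\|Rg-g\|\to0$. Applying this to $\sqrt{1-\xi}$ gives $\operatorname{tr}(R\Pi)^4\to1$ and $\|\Pi RY\|_{\rm F}\to0$.

In the expansion of $\operatorname{tr}(R\Pi-RY)^4$, every mixed term contains $\Pi RY$ after a cyclic rotation. Since $\Pi$ and $Y$ have bounded Frobenius norms, these terms tend to zero. Equation (5) therefore gives

$$
\operatorname{tr}\left(Y^{1/2}RY^{1/2}\right)^4=\operatorname{tr}(RY)^4\le o(1).
$$

The matrix $Y^{1/2}RY^{1/2}$ is symmetric, so its norm tends to zero. Hence $\|YRY\|\to0$.

Now take $f=\xi-\langle\xi\rangle$ and $g=\sqrt{1-\xi}\,f$. Then $S_0g=-\xi f/\sqrt{1-\xi}$, so $Yg=\Pi g-S_0g$ is tame. It follows that

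$$
\|Yg\|^2=(Yg,RYg)+o(1)\to0,
$$

and hence

$$
\langle\xi f^2\rangle=-(g,S_0g)\le(g,Yg)\to0.
$$

By the Cauchy–Schwarz inequality, $\langle f^2\rangle=\langle\xi f\rangle\le\langle\xi f^2\rangle^{1/2}\to0$. With Eq. (6), this proves $\langle|t/d-c|\rangle\to0$.

Finally, fix $0<\varepsilon<c$. The cliques whose sizes are between $(c-\varepsilon)d$ and $(c+\varepsilon)d$ cover all but $o(d)$ nodes. Their number is an integer between $(1-o(1))/(c+\varepsilon)$ and $1/(c-\varepsilon)$. Because $\varepsilon$ is arbitrary, $1/c$ is an integer. ∎

*Proof of Theorem 2.* (a) Suppose that no $\delta$ works. For each $j$, we can then select a network and parameters for which $|C-c|<1/j$, $|\lambda_2|<d^{-1/2+1/j}$, and both quantities in Eq. (2) exceed $j$. The selected sequence contradicts Lemma 2.

(b) For $c=0$, apply Lemma 1 with $h\le\log d$. For $c=1/m$, it suffices to consider subsequences on which $\sqrt d\,|\lambda_2|$ is bounded, so Lemma 2 applies. We have $\max Z\le(1+o(1))d$ and $\langle Z\rangle=(1-c+o(1))d$. Thus $q$ has bounded density relative to the uniform distribution, and $t(v_0,v_1)/d\to c$ in probability.

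By Eq. (3), with probability $1-o(1)$, node $v_2$ is neither $v_0$ nor a neighbor of $v_0$. For any fixed $\varepsilon>0$, it therefore lies with probability $1-o(1)$ in a set of at most $(1-c+\varepsilon)d$ nodes determined by $(v_0,v_1)$. It always lies in a set of $d$ nodes determined by $v_1$. Hence

$$
H(v_2\mid v_0,v_1)\le\log[(1-c+\varepsilon)d]+o(1).
$$

Apply Lemma 1 and let $\varepsilon\to0$. ∎

### 3.3. Networks attaining the bounds

**Theorem 3.** *For every $c\in\mathcal C$, there are admissible sequences with $C\to c$ of each of the following kinds:*

*(a) vertex-transitive networks with $|\lambda_2|=O\big((\log d)^2/\sqrt d\big)$;*

*(b) homogeneous networks with $|\lambda_2|=(1+o(1))/\sqrt{(1-c)d}$.*

For $c=0$, we use the non-bipartite Ramanujan Cayley graphs of Ref. [14]. They exist for infinitely many $d$, with arbitrarily large size and girth for each such $d$. Setting $\alpha=\beta=1/d$, we obtain $|\lambda_2|\le\rho_d(1/d)=(1+o(1))/\sqrt d$ from Eq. (1). With Theorem 2(b), this proves both parts.

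For $c=1/m$, we use networks composed of cliques, as in Ref. [8]. Each node is a set of $m$ *points*, each point belongs to $k$ nodes, and two nodes share at most one point. Nodes are adjacent if they share a point, so $d=m(k-1)$. We call a triangle *exceptional* if its three nodes have no common point. We set $\alpha=\beta\le1$.

Consider functions of the pairs $(v,y)$, where $y$ is a point of node $v$. Let $P$ average over $y$ for fixed $v$, and let $Q$ average over $v$ for fixed $y$. Both are orthogonal projections. Define the stochastic matrices

$$
K_1=\frac{mP-(1-\beta)I}{m-1+\beta},\qquad K_2=\frac{kQ-I}{k-1}.
$$

For a function $f$ on directed edges, let $g(v,y)$ be the average of $f(v,x)$ over the $k-1$ other nodes $x$ containing $y$. If $u$ and $v$ share $y$ and their edge is in no exceptional triangle, the transition rule gives

$$
(\overline Tf)(u,v)=(K_1g)(v,y). \tag{7}
$$

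#### 3.3.1. Vertex-transitive networks

*Proof of Theorem 3(a) for $c=1/m$.* Implicit constants may depend on $m$. Let $p$ be a large prime and $r=\lceil(\log p)^2\rceil$. We use the moment curve $w(s)=(s,s^2,\ldots,s^r)$, in the spirit of Wenger's graphs [15]. The points are the elements of $\mathbb F_p^r$, and the nodes are the sets

$$
\{x+2^iw(s):i=1,\ldots,m\},\qquad x\in\mathbb F_p^r,\quad s\in\mathbb F_p\setminus\{0\}.
$$

Any three distinct vectors $w(s)$ with $s\ne0$ are linearly independent, by the Vandermonde determinant. The differences $2^i-2^j$ with $i\ne j$ are nonzero and distinct modulo $p$. Therefore, different pairs $(x,s)$ give sets sharing at most one point, and $k=m(p-1)$. Translations and the linear maps $\operatorname{diag}(a,a^2,\ldots,a^r)$, $a\ne0$, generate a group acting transitively on the nodes.

Call nodes with the same $s$ *parallel*. Each node has $m(m-1)$ parallel neighbors. The three intersection points of an exceptional triangle yield a relation $\sum_{i=1}^3a_iw(s_i)=0$ with all $a_i\ne0$. Hence its three nodes are parallel. In particular, $C\to1/m$. We take $\alpha=\beta=1/d$. Then $\theta=d^{-2}$ and $\log N$ is of order $(\log d)^3$, so Eq. (2) holds.

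Consider an eigenvalue $\lambda$ of $\overline T$ on the invariant space of functions with zero mean under $q\propto Z$. Suppose that $|\lambda|\ge d^{-1/2}$. Translations commute with $\overline T$, so there is an eigenfunction $f$ that is multiplied by a character $\chi$ of $\mathbb F_p^r$ under translations. In this proof, $\|\cdot\|$ is the maximum norm, and we normalize $\|f\|=1$.

Equation (7) is exact unless $u$ and $v$ are parallel. In that case at most $m(m-1)$ weights change, and the error is $O(1/d)$. Therefore, $\|g\|\ge|\lambda|-O(1/d)\ge|\lambda|/2$. We average Eq. (7) over $v$ for fixed $(u,y)$. Only a fraction $O(1/d)$ of the terms have an error, so

$$
\lambda g=K_2K_1g+O(d^{-2})=QK_1g+O(\|g\|/d).
$$

Applying $I-Q$ gives $\|g-Qg\|=O(\|g\|/\sqrt d)$. Applying $Q$ then gives

$$
\lambda Qg=QK_1Qg+O(\|g\|/\sqrt d).
$$

The function $Qg$ is a multiple of $\chi(y)$, on which $QK_1$ acts as multiplication by

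$$
\tau=\frac1{m-1+\beta}\Big[\beta+\frac1k\sum_{i\ne j}\sum_{s\ne0}\chi\big((2^j-2^i)w(s)\big)\Big].
$$

Hence $\lambda=\tau+O(d^{-1/2})$.

If $\chi$ is trivial, then $\lambda=1+o(1)$, and Eq. (7) shows that $f$ is uniformly within $o(1)$ of a constant. This is incompatible with zero mean and $\|f\|=1$.

If $\chi$ is nontrivial, we use Weil's bound: a nontrivial additive character of $\mathbb F_p$, summed over the values of a polynomial of degree $1\le r'<p$, has modulus at most $(r'-1)\sqrt p$ [16]. It gives $\tau=O(r/\sqrt p)$. Thus all eigenvalues on the space of zero-mean functions are $O((\log d)^2/\sqrt d)$. In particular, the network is connected. ∎

#### 3.3.2. The optimal constant

*Proof of Theorem 3(b) for $c=1/m$.* Fix $k>m$. Choose the incidence graph between nodes and points uniformly at random among bipartite graphs with degrees $m$ and $k$. By Theorem 4 of Ref. [17], with probability tending to one as $N\to\infty$, the incidence matrix has full rank and all its singular values $\sigma$ other than the largest satisfy

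$$
|\sigma-\sqrt{k-1}|\le\sqrt{m-1}+o(1). \tag{8}
$$

The numbers of short cycles are asymptotically independent Poisson variables [18]. Therefore, there are arbitrarily large such graphs with no cycles of length four or six.

In the resulting network, two nodes share at most one point and there are no exceptional triangles. Every link consists of $m$ disjoint cliques of size $k-1$. The network is therefore homogeneous with a single color, and $C=(k-2)/(d-1)$. By Eq. (7), the nonzero eigenvalues of $\overline T$ are those of $K_2K_1$.

The following calculation is the directed-edge counterpart of the mixing-rate formula in Ref. [8]. The eigenvalues of $QPQ$ on the range of $Q$ are $\sigma^2/(mk)$. Each nonconstant eigenvector $\varphi$ spans, together with $P\varphi$, a plane invariant under $P$ and $Q$. On this plane both projections have rank one, and $\operatorname{tr}(QP)=\sigma^2/(mk)$. Computing the trace and determinant of $K_2K_1$ on the plane gives

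$$
(m-1+\beta)(k-1)\lambda^2-\left[\sigma^2-(1-\beta)(k-1)-(m-1+\beta)\right]\lambda+1-\beta=0.
$$

On the orthogonal complement of these planes and the constants, $Q=0$. The eigenvalues there have modulus at most $1/(k-1)$.

When $\beta=0$ and Eq. (8) holds without its error term, both roots have modulus $[(m-1)(k-1)]^{-1/2}$. By continuity, choosing $\beta>0$ small and then $N$ large gives

$$
|\lambda_2|\le\frac{1+1/k}{\sqrt{(m-1)(k-1)}}=\frac{1+1/k}{\sqrt{(1-1/m)d}}.
$$

Let $k\to\infty$, with $N$ large enough for Eq. (2). Theorem 2(b) supplies the matching lower bound. ∎

## 4. Discussion

We have shown that no fixed positive choice of the node2vec parameters asymptotically improves on $1/\sqrt{d-1}$ on unweighted networks of maximum degree $d$. On homogeneous networks satisfying Eq. (2), abundant triangles are compatible with this order exactly when the clustering coefficient tends to $1/m$ for an integer $m\ge2$. Lemma 2 also gives a rigorous counterpart of the numerical observation in Ref. [2]. On such networks, reaching the optimal order requires $\beta\to0$.

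These results concern the spectral gap of the chain on directed edges. The slow modes used in Steps 3 and 5 are functions of the edge color, and they need not be visible in the distribution of the currently visited node. We have not treated weighted networks or vanishing parameters, and Theorem 2 relies on homogeneity.

Our proof does not give an explicit value of $\delta$. We do not know whether $|\lambda_2|$ can tend to zero at all along admissible sequences with $c\notin\mathcal C$. It also remains open whether vertex-transitive networks attain the constant in Theorem 3(b) when $c>0$.

## Appendix: Spectral radius on a ball

We supply the local estimate used in Theorem 1.

**Case $\beta\le1$.** Choose $2<\sigma<2\sqrt D$ so close to $2\sqrt D$ that Eq. (1) has real roots and its larger root $\mu$ satisfies $\lambda:=\mu/(D+\alpha)>r$. We have $\mu\ge\sigma/2>1$. Also $\lambda\le1$, because the larger root increases with $\sigma$ and equals $D+\alpha$ at $\sigma=d$.

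Define $\phi_0=1$, $\phi_{-1}=\phi_1=\sigma/d$, and $\phi_{\ell-1}+D\phi_{\ell+1}=\sigma\phi_\ell$. The characteristic roots of this recurrence are nonreal, so there is a first index $\ell_0$ with $\phi_{\ell_0}\le0$. Then $\phi_{\ell_0+1}<0$. The identity

$$
D(\phi_\ell-\phi_{\ell+1})=\phi_{\ell-1}-\phi_\ell+(d-\sigma)\phi_\ell
$$

shows that $\phi_0>\cdots>\phi_{\ell_0}$. Set

$$
a_\ell=\mu\phi_{\ell+1}-(1-\alpha)\phi_\ell,\qquad b_\ell=\mu\phi_{\ell-1}-(1-\alpha)\phi_\ell.
$$

Then $a_0=b_0$, and $a_\ell\le b_\ell$ for $\ell\le\ell_0$. Equation (1) gives

$$
\mu a_{\ell-1}=\alpha b_\ell+Da_\ell\quad(\ell\ge1),\qquad \mu b_{\ell+1}=b_\ell+(D-1+\alpha)a_\ell\quad(\ell\ge0). \tag{9}
$$

If $\alpha<1$, then $da_0=\mu^2-(1-\alpha)^2>0$ and $a_{\ell_0-1}<0$. If $\alpha\ge1$, then $a_0>0$ and $a_{\ell_0}<0$. Let $L\le\ell_0$ be the first index with $a_L\le0$. Equation (9) gives $b_L>0$. Reset $a_\ell$ to zero for $\ell\ge L$ and $b_\ell$ to zero for $\ell>L$. Now $0\le a_\ell\le b_\ell$ for all $\ell$, and both relations in Eq. (9) hold with $\le$ in place of equality.

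Call the distance from $o$ the *level*. For $u$ at level $\ell$, set $\psi(u,v)=b_\ell$ if $v$ is at level $\ell-1$, and $\psi(u,v)=a_\ell$ otherwise. Consider an edge $(u,v)$ with $v$ at level $\ell$. Every edge leaving $v$ has value at least $a_\ell$, and $Z(u,v)\le D+\alpha$. There are three possibilities.

- If $u$ is at level $\ell-1$, backtracking gives the value $b_\ell$ with probability at least $\alpha/(D+\alpha)$. Hence $\overline T\psi(u,v)\ge\lambda a_{\ell-1}$.
- If $u$ is at level $\ell+1$ and $\ell\ge1$, a neighbor of $v$ at level $\ell-1$ is not adjacent to $u$. It is chosen with probability at least $1/(D+\alpha)$, so $\overline T\psi(u,v)\ge\lambda b_{\ell+1}$. This also holds for $\ell=0$ because $a_0=b_0$.
- If $u$ is at level $\ell$, then $\overline T\psi(u,v)\ge a_\ell\ge\lambda a_\ell$.

Thus $\overline T\psi\ge\lambda\psi$ for a nonzero, nonnegative $\psi$ supported within distance $L$ of $o$. The submatrix on this ball has spectral radius at least $\lambda>r$.

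**Case $\beta>1$.** Lift the walk to the universal covering tree of $G$, keeping the transition probabilities of $G$. Give a trajectory of $j$ steps the weight $D^{j/2}$ times its probability. An *excursion* through $(u,v)$ starts in state $(u,v)$ and ends on first entering $(v,u)$. Let $y_n(u,v)$ be $\sqrt D/Z(v,u)$ times the total weight of the excursions that stay within distance $n$ of $u$. Immediate backtracking gives $y_1\ge D\alpha/(\alpha+D\beta)^2$.

Suppose that $y_n\ge y$ on all edges, where $0<y\le1/(1+\alpha)$. If $v$ has degree one, then

$$
y_{n+1}(u,v)\ge\frac D{D+\alpha}\ge\frac1{1+\alpha}.
$$

Otherwise, let $\nu=d_v-1$, and let $\omega\in[1,\beta]$ be the average of $W(u,x)$ over the neighbors $x\ne u$ of $v$. Then $Z(u,v)=\alpha+\nu\omega$ and $Z(v,u)=Z(u,v)+d_u-d_v\le\alpha+D\omega$.

Retain only the trajectories that backtrack immediately, or that make $j\ge1$ consecutive excursions through one edge $(v,x)$ and then return to $u$. They give

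$$
y_{n+1}(u,v)\ge\frac D{Z(u,v)Z(v,u)}\Big[\alpha+\sum_{x\ne u}W(u,x)^2\sum_{j\ge1}\alpha^{j-1}y^j\Big].
$$

By two applications of the Cauchy–Schwarz inequality, the bracket is at least

$$
y\Big[\frac{\alpha^2}{\alpha y}+\frac{\nu\omega^2}{1-\alpha y}\Big]\ge y(\alpha+\omega\sqrt\nu)^2.
$$

Because $1\le\nu\le D$,

$$
D(\alpha+\omega\sqrt\nu)^2-(\alpha+\nu\omega)(\alpha+D\omega)\ge(D-1)\alpha^2.
$$

Therefore, $y_{n+1}(u,v)\ge y\,[1+(D-1)\alpha^2/(\alpha+D\beta)^2]$. By iteration, there is $n=n(d,\alpha,\beta)$ such that $y_n\ge1/(1+\alpha)$ on all edges.

For $N\ge3$, node $o$ is within distance one of a node $v$ with two distinct neighbors $x$ and $x'$. Write $w=W(x,x')\ge1$. For even $j$, the closed trajectories from $(v,x)$ composed of $j$ excursions through $(v,x)$ or $(v,x')$ have total weight at least

$$
\frac{(\alpha+w)^j+(\alpha-w)^j}{2(1+\alpha)^j}\ge\frac12.
$$

The sum over $j$ diverges. These trajectories project to distinct closed trajectories within distance $L=n+1$ of $o$. Hence the submatrix on this ball has spectral radius at least $1/\sqrt D>r$.
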